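# Minimax-optimal plug-in estimators for selective classification with out-of-distribution detection from uncalibrated scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed classifier should abstain both on inputs it is likely to get wrong and on outliers. This problem is called *selective classification with out-of-distribution detection* (SCOD). Narasimhan, Menon, Jitkrittum and Kumar solve it by inserting a confidence score and an outlier score into the Bayes-optimal rule, and they bound the regret by the numerical errors of the two scores. That bound can be large even when both scores rank the inputs perfectly.

We prove a regret bound that depends on the scores only through their orderings. It is attained by isotonic calibration on inliers and an unlabelled inlier–outlier mixture, and it also covers an abstention budget and an unknown outlier fraction. We prove a matching lower bound. For perfect orderings, effective sample size $N$, margin exponent $\alpha$ and score dependence $D$, the minimax regret of the cost-based problem has order

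$$\min\Big\{(D/N)^{\frac{1+\alpha}{2+\alpha}},\ N^{-\frac{1+\alpha}{3+\alpha}}\Big\}.$$

There are no logarithmic factors, and the estimator knows neither $\alpha$ nor $D$. In particular, SCOD with perfect orderings has worst-case rate $N^{-1/3}$, while each of its two constituent problems admits $N^{-1/2}$.

## 1 Introduction

A classifier trained on in-distribution (ID) data has two reasons to abstain. An input may be ambiguous, which is the subject of *selective classification* (SC) [4]. It may also be *out-of-distribution* (OOD). SCOD asks for one rejector that handles both cases [18].

Narasimhan et al. [15] showed that the optimal rejector combines the conditional error probability with the OOD-to-ID density ratio. Their main guarantee [15, Lemma 4.1] bounds the regret of a plug-in rule by the $L^1$ errors of the estimated class probabilities and outlier probabilities. They propose to use off-the-shelf scores, such as gradient norms, as the estimates. These scores are designed and benchmarked as rankings, however, and their values need not resemble a density ratio.

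Later work leaves this gap open. Franc et al. [7, 8] characterise optimal rejectors for related formulations, tune linear combinations of two scores, and fit a parametric density ratio to an unlabelled mixture. They also prove that ID data alone do not suffice for distribution-free learning. Li et al. [12] evaluate rules that threshold two scores separately. To our knowledge, no earlier result determines the SCOD regret achievable from two good rankings.

In this paper we determine it up to constant factors (Table 1). Our contributions are:

(i) We sharpen the bound of [15] and introduce an error measure that is invariant to increasing transformations of the scores (§3).

(ii) We bound the regret of a calibrated plug-in estimator by this measure (Theorem 4.1). The bound gives fast rates, covers an abstention budget, and needs no certified inliers (§4).

(iii) We show that the bound is optimal jointly in the score error, the sample sizes, the outlier fraction and the dependence between the scores (§5).

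**Table 1.** Guarantees for plug-in SCOD.

| | Lemma 4.1 of [15] | This paper |
|---|---|---|
| Scores need accurate | values | orderings |
| Objective | soft penalty | soft penalty or budget |
| Dependence on score error $a$ | $a$, in $L^1$ | $a^{p(1+\alpha)/(p+\alpha)}$, in any $L^p$ |
| Data for combining scores | none | ID and wild samples |
| Lower bound | none | matching |

## 2 Background and notation

Write $P=\mathbb P_{\rm in}$ and $O=\mathbb P_{\rm out}$ for the ID and OOD input distributions, and $\eta_y(x)=\mathbb P_{\rm in}(y\mid x)$ for $y\in[L]$. The *wild* distribution [11] is $Q=(1-\varepsilon)P+\varepsilon O$, where $0<\varepsilon\le\varepsilon_0$ for a known $\varepsilon_0\le1$. Fix a classifier $h$ and put

$$\mu=P+O,\qquad \gamma=\frac{dO}{d\mu},\qquad e(x)=1-\eta_{h(x)}(x).$$

Thus $dP=(1-\gamma)\,d\mu$. A rejector $r(x)\in[0,1]$ is a probability of abstaining.

**Soft-penalty SCOD.** For nonnegative costs with $c_0+c_{\rm in}+c_{\rm out}=1$, the risk is

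$$
\begin{aligned}
L_{\rm scod}(h,r)&=c_0\int e(1-r)\,dP+c_{\rm in}\int r\,dP+c_{\rm out}\int(1-r)\,dO\\
&=c_{\rm in}+\int g(e,\gamma)(1-r)\,d\mu,
\end{aligned}
$$

where

$$g(e,\gamma)=(1-\gamma)(c_0e-c_{\rm in})+c_{\rm out}\gamma. \tag{1}$$

**Budgeted SCOD.** Here the test distribution is $Q$ and $\varepsilon_0<1$. Given $b,c\in(0,1)$, one minimises

$$(1-c)\int e(1-r)\,dP+c\int(1-r)\,dO=\int G_\varepsilon(e,\gamma)(1-r)\,dQ$$

subject to $\int r\,dQ\le b$, where

$$G_\tau(e,\gamma)=\frac{(1-c)(1-\gamma)e+c\gamma}{(1-\tau)(1-\gamma)+\tau\gamma}. \tag{2}$$

**Regret.** In either problem, $\operatorname{Reg}(r)$ is the risk of $(h,r)$ minus the risk of the best admissible rejector for $h$. The comparator may use all of $x$. The regret against the Bayes-optimal *pair* $(h^*,r^*)$ is at most $\operatorname{Reg}(r)$ plus the ordinary excess classification error of $h$, as one sees by comparing with $(h,r^*)$.

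**Scores and data.** We are given an SC score $u(x)\in\mathbb R$ and an OOD score $v(x)\in\mathbb R$, with larger values favouring rejection. We have four independent samples:

- $S_1$: $n$ labelled ID examples;
- $S_2$: $m$ unlabelled ID examples;
- $S_3$ and $S_4$: $m$ wild examples each, with $S_4$ used only to meet the budget.

The effective sample size is $N=\min\{n,\varepsilon^2m\}$. We assume $N\ge1$.

## 3 Bayes-optimal SCOD: score values versus score orderings

### 3.1 The Bayes-optimal rule and its plug-in estimator

Define the *gap* $Z=g(e,\gamma)$ in the soft problem. In the budgeted problem, write $G=G_\varepsilon(e,\gamma)$ and put $Z=G-\lambda$, where $\lambda$ is any number with $Q(G>\lambda)\le b\le Q(G\ge\lambda)$. It is optimal to reject where $Z>0$ and accept where $Z<0$, using ties to fill the budget [15, 8].

Given estimates $\hat\eta$ and $\hat\gamma$, the black-box rule of [15] predicts $\arg\max_y\hat\eta_y$ and rejects when $g(1-\max_y\hat\eta_y,\hat\gamma)>0$. Their Lemma 4.1 bounds its regret against $(h^*,r^*)$ by

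$$\int\|\eta-\hat\eta\|_1\,d\mu+2\int|\gamma-\hat\gamma|\,d\mu. \tag{3}$$

The printed statement has a further factor $L$ on the second term, which we omit. As a first step, (3) can be tightened.

**Lemma 3.1.** *The regret of this rule against $(h^*,r^*)$ is at most*

$$c_0\int\|\eta-\hat\eta\|_1\,dP+\int|\gamma-\hat\gamma|\,d\mu.$$

### 3.2 Implication: good rankings do not suffice without calibration

No analysis of this rule can remove the dependence on score values.

**Example 3.2** (*Failure with a perfect ranking*). On two points, let $P=(\frac23,\frac13)$, $O=(\frac13,\frac23)$ and $e\equiv0$, with all costs equal to $\frac13$. It is optimal to reject only the second point. If we plug in four times the true ratio $dO/dP$, the ranking is still perfect, but both points are rejected and the regret is $\frac19$.

We therefore measure each score after its best monotone transformation. For $1\le p<\infty$, define the *ordering error*

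$$A_p=\inf_\varphi\|e-\varphi(u)\|_{L^p(P)}+\inf_\psi\|\gamma-\psi(v)\|_{L^p(\mu)}, \tag{4}$$

where $\varphi,\psi:\mathbb R\to[0,1]$ are nondecreasing. For the classifier of §3.1, with $u=1-\max_y\hat\eta_y$ and $v=\hat\gamma$, taking identity maps shows that $2A_1$ is at most (3). In Example 3.2, $A_p=0$.

The usual benchmark metrics control $A_1$. Consider the curve of $\mathbb P_{\rm in}(\text{error and accept})$ against ID coverage, obtained by thresholding $u$. Let $d_{\rm sc}$ be the area under it minus the smallest possible area. Let $d_{\rm ood}$ be the largest possible ROC-AUC for $O$ against $P$ minus that of $v$. The next lemma is a variant of the ranking-to-probability transfer of Narasimhan and Agarwal [14].

**Lemma 3.3.** *If $u$ has no atoms under $P$ and $v$ has none under $\mu$, then $A_1\le2\sqrt{d_{\rm sc}}+2\sqrt{d_{\rm ood}}$.*

## 4 Calibrated plug-in estimators to the Bayes-optimal SCOD rule

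### 4.1 Black-box SCOD using only orderings

We use isotonic calibration [19] in its ROC convex hull form [6]. Let $V,W$ be finitely supported nonnegative measures and $s$ a score. For $z>0$, let $T_z$ be the smallest maximiser of $V(T)-zW(T)$ among the empty set and the sets $\{s\ge s(x_i)\}$, with $x_i$ in either support. Put

$$\operatorname{iso}_s(V/W)(x)=\sup\{z>0:x\in T_z\},\qquad\sup\emptyset=0.$$

This can be computed by sorting and pooling adjacent violators. Also let

$$H(z)=\frac{(1+z)_+}{1+(1+z)_+},\qquad H(\infty)=1.$$

Write $\hat P_1,\hat P_2,\hat Q$ for the empirical input measures of $S_1,S_2,S_3$. Let $\hat E$ put mass $1/n$ on each example in $S_1$ that $h$ misclassifies.

**Algorithm 1** (*Calibrated plug-in SCOD*). Let $\hat\varepsilon\in(0,\varepsilon_0]$ be any estimate of $\varepsilon$ that does not use $S_4$.

1. **Error probability:** $\hat e=\operatorname{iso}_u(\hat E/\hat P_1)$.
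2. **Outlier probability:** $\hat w=\operatorname{iso}_v(\hat Q/\hat P_2)$ and $\hat\gamma=H\big((\hat w-1)/\hat\varepsilon\big)$.
3. **Soft problem:** reject when $g(\hat e,\hat\gamma)>0$.
4. **Budgeted problem:** order inputs by $G_{\hat\varepsilon}(\hat e,\hat\gamma)$, breaking ties with independent uniform variables. Reject inputs above the $\lfloor b(m+1)\rfloor$-th highest point of $S_4$. If this index is zero, reject nothing.

Two conditions describe the difficulty of an instance.

**(C1) Margin.** $\mu(|Z|\le t)\le Mt^\alpha$ for all $t>0$, where $\alpha\ge0$ and $M\ge2$.

**(C2) Dependence.** Under each of $P$ and $O$, the law of $(u,v)$ is at most $D$ times the product of its marginals, where $D\in[1,\infty]$.

We read $D=\infty$ as no restriction, so every instance satisfies both conditions with $\alpha=0$ and $D=\infty$. Set

$$t_N=\min\Big\{(D/N)^{\frac1{2+\alpha}},N^{-\frac1{3+\alpha}}\Big\},\qquad \Psi(a)=a^{\frac{p(1+\alpha)}{p+\alpha}}+t_N^{1+\alpha},$$

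and let $\xi=\min\{1,|\hat\varepsilon/\varepsilon-1|\}$.

**Theorem 4.1.** *Assume (C1) and (C2), let $1\le p<\infty$, and let $\hat r$ be the output of Algorithm 1.*

*(a) In the soft problem, with $C$ depending only on $p,\alpha,M$,*

$$\mathbb E\operatorname{Reg}(\hat r)\le C\big(\Psi(A_p)+\mathbb E\,\xi^{1+\alpha}\big).$$

*(b) In the budgeted problem, $\mathbb E\int\hat r\,dQ\le b$. With $C$ depending also on $b,c,\varepsilon_0$,*

$$\mathbb E\operatorname{Reg}(\hat r)\le C\big(\Psi(A_p)+\mathbb E\,\xi^{1+\alpha}+m^{-1/2}\big).$$

*(c) In every instance of the soft problem, with an absolute constant $C$,*

$$\mathbb E\operatorname{Reg}(\hat r)\le2A_1+C\big(N^{-1/3}+\mathbb E\,\xi\big).$$

The algorithm uses none of $p,\alpha,M,D$. The constants depend neither on the input space nor on the number of labels.

**Special case: benchmark metrics.** If $\varepsilon$ is known, part (c) and Lemma 3.3 give, for atomless scores,

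$$\mathbb E\operatorname{Reg}(\hat r)\le4\sqrt{d_{\rm sc}}+4\sqrt{d_{\rm ood}}+CN^{-1/3}.$$

Near-optimal SC and OOD rankings therefore yield a near-optimal SCOD rejector. By Example 3.2, this is false for the uncalibrated rule.

**Special case: learned scores.** Suppose $h,u,v$ come from the decoupled cross-entropy loss of [15], with excess risk $\mathcal E$. Pinsker's inequality gives $A_2=O(\sqrt{\mathcal E})$. The first term of $\Psi$ is then $O(\mathcal E^{(1+\alpha)/(2+\alpha)})$, whereas Lemmas 4.1 and 4.2 of [15] give $O(\mathcal E^{1/2})$.

### 4.2 SCOD in the wild without certified inliers

The fraction $\varepsilon$ is not identifiable without an assumption [3]. The algorithm of [15] estimates it from examples certified to have zero OOD density. We only require that enough such points exist.

**(C3) Strict inliers exist.** $P(\gamma=0)\ge2\rho$ for a known $\rho>0$.

Order inputs by $v$, breaking ties at random. Let $k=\lceil\rho m/2\rceil$, and let $\hat B$ be the set of inputs not above the $k$-th lowest point of $S_2$. Following the tail-ratio idea of [16, 9], put

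$$\hat\varepsilon=1-\frac mk\,\hat Q(\hat B),\quad\text{clipped to }[m^{-1/2},\varepsilon_0]. \tag{5}$$

**Lemma 4.2.** *Under (C3), the estimate (5) satisfies*

$$\mathbb E\,\xi^{1+\alpha}\le C_\alpha\Big((A_1/\rho)^{1+\alpha}+(\rho\varepsilon^2m)^{-(1+\alpha)/2}\Big).$$

Since $A_1\le2A_p\le6$ and $N^{-1/2}\le t_N$, both terms are absorbed by $\Psi(A_p)$.

**Corollary 4.3.** *Under (C1)–(C3), with the estimate (5), parts (a) and (b) of Theorem 4.1 hold without the term $\mathbb E\,\xi^{1+\alpha}$. The constants then depend also on $\rho$.*

### 4.3 Calibration error near the decision boundary

Isotonic regression has squared error of order $N^{-2/3}$ [20]. Inserting this into the standard $L^2$ comparison inequality gives the exponent $\frac{2(1+\alpha)}{3(2+\alpha)}$ [1], which is smaller than $\frac{1+\alpha}{3+\alpha}$ whenever $\alpha>0$. Audibert and Tsybakov [1] obtain the latter exponent for classes with sup-norm entropy exponent one, but monotone functions are not totally bounded in that norm.

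We instead bound the calibration error only where it can change a decision. Let $\tilde\gamma=H((\hat w-1)/\varepsilon)$ be the estimate that uses the true $\varepsilon$.

**Lemma 4.4.** *Let $F:[0,1]^2\to\mathbb R$ be monotone in each argument when the other is fixed, in a direction that may depend on the fixed value. Suppose that*

$$|F(a,z)-F(a',z')|\le K(1-z)|a-a'|+K|z-z'|. \tag{6}$$

*Assume (C2), and assume that $Y=F(e,\gamma)$ satisfies (C1) in place of $Z$. For any random function $\hat Y$ with $|\hat Y-F(\hat e,\tilde\gamma)|\le K\xi$, put*

$$\Delta=|\hat Y-Y|,\qquad J=\int\Delta\,\mathbf 1\{|Y|\le4\Delta\}\,d\mu.$$

*Then $\mathbb EJ\le C\big(\Psi(A_p)+\mathbb E\,\xi^{1+\alpha}\big)$, where $C$ depends only on $K,p,\alpha,M$.*

## 5 Minimax lower bounds

Let $\mathcal P(a)$ be the class of instances $(P,O,\eta,h,u,v)$ that satisfy (C1)–(C3) and $A_p\le a$. A learner may use $\varepsilon,h,u,v$ and all four samples, including the raw inputs. In the budgeted problem it must satisfy $\mathbb E\int\hat r\,dQ\le b$ throughout the class.

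**Theorem 5.1.** *Fix $p$, $\alpha$, and either positive costs $c_0,c_{\rm in},c_{\rm out}$ or $b,c\in(0,1)$. There are positive constants $M_0,D_0,\rho_0,\kappa_0$, depending only on these, such that the following holds. Let $M\ge M_0$, $D\in[D_0,\infty]$, $\rho\le\rho_0$, $a\in[0,1]$ and $N\ge1$. In the soft problem, every learner has*

$$\sup_{\mathcal P(a)}\mathbb E\operatorname{Reg}(\hat r)\ge\kappa_0\Psi(a).$$

*In the budgeted problem with $\varepsilon\le b/2$, every learner has*

$$\sup_{\mathcal P(a)}\mathbb E\operatorname{Reg}(\hat r)\ge\kappa_0\big(\Psi(a)+(n+m)^{-1/2}\big).$$

*Both bounds hold already for finitely supported instances with two labels and Bayes-optimal $h$.*

With Corollary 4.3, this shows that the minimax regret of the soft problem has order $\Psi(a)$. For the budgeted problem with $\varepsilon\le b/2$, it has order $\Psi(a)+m^{-1/2}$ whenever $n\le m$ or $\alpha=0$.

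**Contrasting SCOD with its constituents.** Take $a=0$, $\alpha=0$, $D=\infty$ and $\varepsilon$ known. For SC ($c_{\rm out}=0$) and for OOD detection ($c_0=0$), an optimal rejector thresholds a single score. Empirical risk minimisation over thresholds then has regret $O(N^{-1/2})$. For SCOD the rate is $N^{-1/3}$. The reason is that one score may rise while the other falls, so the gap can change sign many times.

## 6 Discussion and future work

We have replaced the numerical score errors in the plug-in bound by ordering errors, and found the optimal sample cost of doing so. Unlike the ID-only rule of [15], our estimator needs wild data. Some information about outliers is necessary in general [8].

Our budget holds on average over the samples, and the budgeted lower bound is proved only for $\varepsilon\le b/2$. We have not optimised the dependence on $\rho$, $M$ or the costs, and we have not evaluated the estimator empirically. A natural next question is what remains possible when the outliers at test time differ from those in the wild sample.

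# Appendix

## A Proofs

Lemma 4.4 is proved in Appendix B, which does not rely on this appendix. An *upper set* of a score $s$ is a set $\{s>t\}$ or $\{s\ge t\}$ with $t\in[-\infty,\infty]$.

### Proof of Lemma 3.1

As a density with respect to $\mu$, the cost of predicting $y$ minus the cost of rejecting is $g(1-\eta_y,\gamma)$. The function $g$ satisfies (6) with $K=1$.

If both rules reject, the pointwise regret is zero. If they predict $\hat y$ and $y^*$, it is

$$c_0(1-\gamma)(\eta_{y^*}-\eta_{\hat y})\le c_0(1-\gamma)\|\eta-\hat\eta\|_1,$$

because $\hat\eta_{\hat y}\ge\hat\eta_{y^*}$.

If one rule rejects and the other predicts $y$, then $g(1-\eta_y,\gamma)$ and $g(1-\hat\eta_y,\hat\gamma)$ have weakly opposite signs. The pointwise regret is therefore

$$|g(1-\eta_y,\gamma)|\le c_0(1-\gamma)|\eta_y-\hat\eta_y|+|\gamma-\hat\gamma|.$$

Integrating over $\mu$ proves the claim. ∎

### Proof of Lemma 3.3

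Let $\nu$ be a probability measure, $f$ a $[0,1]$-valued function and $s$ an atomless score. For independent $x,x'\sim\nu$, put

$$I=\mathbb E\big[(f(x)-f(x'))_+\mathbf 1\{s(x)<s(x')\}\big].$$

Let $T_\theta$ be an upper set of $s$ with the same mass as $\{f>\theta\}$. The two differences between these sets have a common mass $d_\theta$. If $x\in\{f>\theta\}\setminus T_\theta$ and $x'\in T_\theta\setminus\{f>\theta\}$, then $s(x)<s(x')$ and $f(x)>\theta\ge f(x')$. Hence $\int_0^1d_\theta^2\,d\theta\le I$.

The function $\varphi=\int_0^1\mathbf 1_{T_\theta}\,d\theta$ is nondecreasing in $s$, and

$$\|f-\varphi\|_{L^1(\nu)}\le2\int_0^1d_\theta\,d\theta\le2\sqrt I.$$

For $(\nu,f,s)=(P,e,u)$, the area under the curve is $\mathbb E[e(x)\mathbf 1\{u(x)<u(x')\}]$. Comparing each pair with its best ordering gives $d_{\rm sc}=I$. For $(\mu/2,\gamma,v)$, the ROC-AUC is $4\,\mathbb E[\gamma(x)(1-\gamma(x'))\mathbf 1\{v(x)>v(x')\}]$, and the same comparison gives $d_{\rm ood}=4I$. Substituting into (4) finishes the proof. ∎

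### Proof of Theorem 4.1

We have $|zH'(z)|\le1$ for $z\ne-1$. Thus

$$|\hat\gamma-\tilde\gamma|\le\min\{1,|\log(\hat\varepsilon/\varepsilon)|\}\le2\xi. \tag{7}$$

**Part (a).** Apply Lemma 4.4 with $F=g$, $\hat Y=g(\hat e,\hat\gamma)$ and $K=2$. The regret is the integral of $|Y|$ over the set where $\mathbf 1\{Y>0\}\ne\mathbf 1\{\hat Y>0\}$. On that set $|Y|\le\Delta$, so $\operatorname{Reg}(\hat r)\le J$.

**Part (c).** The same observation gives

$$\operatorname{Reg}(\hat r)\le\|e-\hat e\|_{L^1(P)}+\|\gamma-\hat\gamma\|_{L^1(\mu)}.$$

Insert the population projections $\bar e,\bar\gamma$ of Appendix B. By Lemma B.1, their distances from $e,\gamma$ sum to at most $2A_1$. By (10), their expected distances from $\hat e,\tilde\gamma$ are each at most

$$\int_0^1\min\{2,C/(N\delta^3)\}\,d\delta\le C'N^{-1/3}.$$

Now use (7).

**Part (b).** Let $\Lambda=8/b$. Since $G\ge0$ and $\int G\,dQ\le1$, we have $0\le\lambda\le1/b$. Put

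$$\Phi=\min\{G,\Lambda\},\qquad\hat\Phi=\min\{G_{\hat\varepsilon}(\hat e,\hat\gamma),\Lambda\}.$$

We check that Lemma 4.4 applies to $F=\min\{G_\varepsilon,\Lambda\}-\lambda$ and $\hat Y=\hat\Phi-\lambda$.

The ratio (2) is affine in $e$ and fractional-linear without a pole in $\gamma$, so $F$ is separately monotone. For $0<\tau\le\varepsilon_0$, the numerator and denominator of (2) sum to at least $\min\{c,1-\varepsilon_0\}$. Wherever $G_\tau\le\Lambda$, the denominator is therefore at least $q_0=\min\{c,1-\varepsilon_0\}/(1+\Lambda)$. There the derivatives in $e,\gamma,\tau$ are bounded in absolute value by

$$(1-\gamma)/q_0,\qquad(1+\Lambda)/q_0,\qquad\Lambda/q_0.$$

Together with (7) and $|\hat\varepsilon-\varepsilon|\le\xi$, this gives (6) and the condition on $\hat Y$, with $K=3(1+\Lambda)/q_0$. Finally, $\{|Y|\le t\}=\{|Z|\le t\}$ for $t<1$, and (C1) is trivial for $t\ge1$. So the lemma applies.

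Since $|Y|\le\Lambda$, we also have

$$\mu(\Delta\ge\Lambda/4)\le4J/\Lambda=bJ/2. \tag{8}$$

Regard the tie-breaking variable as part of $x$. Let $r^*$ and $r_b$ reject the top $Q$-mass $b$ in the true and estimated orders respectively. Then $r^*$ is optimal. With $\hat b=\int\hat r\,dQ$,

$$\operatorname{Reg}(\hat r)\le\underbrace{\int\Phi\,(r^*-r_b)\,dQ}_{\text{term}_1}+\Lambda(b-\hat b)_++\underbrace{\int(G-\Lambda)_+(1-\hat r)\,dQ}_{\text{term}_2}.$$

*First term.* The sets $\{r^*>r_b\}$ and $\{r^*<r_b\}$ have equal $Q$-mass. For almost all $x$ in the first and $x'$ in the second,

$$\Phi(x)\ge\lambda\ge\Phi(x'),\qquad\hat\Phi(x)\le\hat\Phi(x').$$

Hence $|Y(x)|+|Y(x')|=\Phi(x)-\Phi(x')\le2\max\{\Delta(x),\Delta(x')\}$. At the point attaining this maximum, the indicator in $J$ equals one. Integrating over a coupling of the two sets, and using $Q\le\mu$, gives $\text{term}_1\le2J$.

*Second term.* We have $\text{term}_2\le1$. Since $G\,dQ\le d\mu$, we also have $\text{term}_2\le\mu(G>\Lambda,\hat r=0)$. There are three cases.

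- If $\hat b<b/2$, then $\text{term}_2\le1\le\Lambda(b-\hat b)$.
- If all accepted points have $\hat\Phi\le3\Lambda/4$, then $\text{term}_2\le J$ by (8).
- Otherwise, the rejected points have $Q$-mass at least $b/2$, and all have $\hat\Phi>3\Lambda/4$. Markov's inequality gives $Q(G>\Lambda/2)\le b/4$, so $\mu(\Delta\ge\Lambda/4)\ge b/4$. By (8), $J\ge\frac12$, and so $\text{term}_2\le2J$.

In all cases, $\operatorname{Reg}(\hat r)\le4J+2\Lambda(b-\hat b)_+$.

It remains to control the threshold; compare [5] for SC. Given the estimated order, $\hat b$ is the $k$-th smallest of $m$ uniform variables, where $k=\lfloor b(m+1)\rfloor$, and $\hat b=0$ if $k=0$. Its mean $k/(m+1)$ lies in $[b-\frac1{m+1},b]$, and its variance is at most $1/(4m)$. This proves feasibility and gives $\mathbb E(b-\hat b)_+\le2m^{-1/2}$. ∎

### Proof of Lemma 4.2

Since $\xi\le1$, we may assume $A_1<\rho/2$. Let $B$ be the lowest $P$-mass $\rho$ in the tie-broken order of $v$. We first show that $O(B)\le2A_1$.

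Take a nondecreasing $\psi$ with $a=\|\gamma-\psi(v)\|_{L^1(\mu)}\le\rho/2$, and let $s=\sup_B\psi(v)$. Outside $B$ there is $P$-mass at least $\rho$ on which $\gamma=0$ and $\psi(v)\ge s$. Hence

$$s\rho+\int_B|\gamma-\psi(v)|\,d\mu\le a,$$

and in particular $s\le\frac12$. Therefore

$$O(B)\le s\big(\rho+O(B)\big)+\int_B|\gamma-\psi(v)|\,d\mu\le a+\tfrac12O(B).$$

Taking the infimum over $\psi$ gives $O(B)\le2A_1$.

Let $\beta=k/m\ge\rho/2$ and $0<t\le1$. Binomial Chernoff bounds show that $\hat B\subseteq B$ except with probability $e^{-\rho m/8}$. They also show that $|P(\hat B)-\beta|\le t\beta$ except with probability $2e^{-kt^2/4}$.

On these events $Q(\hat B)\le2\beta$. Conditionally on $S_2$, Bernstein's inequality gives $|\hat Q(\hat B)-Q(\hat B)|\le t\beta$ except with probability $2e^{-kt^2/5}$. The clipping interval contains $\varepsilon$, because $N\ge1$. When all three events hold, we thus have

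$$|\hat\varepsilon-\varepsilon|\le2t+\varepsilon O(\hat B)/\beta\le2t+4\varepsilon A_1/\rho.$$

So $\Pr(\xi>4A_1/\rho+2t/\varepsilon)\le5e^{-\rho mt^2/10}$. This is trivially true for $t>1$ as well, and integrating the tail proves the lemma. ∎

### Proof of Theorem 5.1

It suffices to prove each term of the lower bound separately. All implicit constants are uniform in $\varepsilon,n,m,D,a$. Our instances have two labels, $h\equiv1$ and $e\le\frac12$, so $h$ is Bayes-optimal.

**Reduction.** In the budgeted problem, if $r^*=\mathbf 1\{G>\lambda\}$ has $Q$-mass $b$, then

$$\operatorname{Reg}(\hat r)=\int|G-\lambda|\,|\hat r-r^*|\,dQ+\lambda\Big(b-\int\hat r\,dQ\Big). \tag{9}$$

The last term has nonnegative expectation. Take $\lambda=c/4$, and define $g$ by (1) with the unnormalised costs

$$(c_0,c_{\rm in},c_{\rm out})=(1-c,\ \lambda(1-\varepsilon),\ c-\lambda\varepsilon).$$

These costs are bounded away from zero, and $c_{\rm in}/c_{\rm out}\le2/7$. Moreover $g\,d\mu=(G-\lambda)\,dQ$, so $|Z|\ge|g|$.

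In both problems it is therefore enough to verify (C1) for $g$ and to bound $\mathbb E\int|g|\,|\hat r-\mathbf 1\{g>0\}|\,d\mu$ from below. In the budgeted problem we must also ensure that $Q(g>0)=b$.

**Construction.** Fix a small constant $\beta$, and then a smaller constant $\kappa$. For $t\in(0,1]$ and an integer $k\ge1$, put

$$\delta=\kappa t,\qquad w=\frac{\kappa t^\alpha}k,\qquad e_0=\min\Big\{\frac18,\frac{c_{\rm in}}{4c_0}\Big\},\qquad o_0=\frac{c_{\rm in}}{2c_{\rm out}}.$$

For $1\le i\le2k$, put

$$e_i=e_0\Big(1+\frac i{2k}\Big),\qquad o_i=\frac{c_{\rm in}-c_0e_i}{c_{\rm out}}\in[o_0,2o_0],\qquad q_i=1-\varepsilon+\varepsilon o_i.$$

The $q_i$ are bounded above and below by positive constants. We use two variants, I and II, of the following instance.

| Atom | $P$-mass | $e$ | $O$-mass |
|---|---|---|---|
| $x_i$ | $w/q_i$ | $e_i$ | $o_iw/q_i$ |
| $x_i'$, variant I | $\beta/k$ | $0$ | $o_i\beta/k$ |
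| $x_i'$, variant II | $\beta/k$ | $e_i$ | $o_0\beta/(2k)$ |
| $x_+$ | $p_+$ | $1/2$ | remainder |
| $x_-$ | remainder | $0$ | $0$ |

The scores $u$ and $v$ are the values of $e$ and $\gamma$ in this table. They stay fixed under the following perturbations. Choose signs $\sigma_i$ with $\sigma_{2j}=-\sigma_{2j-1}$.

- In variant I, add $\sigma_i\delta$ to $e(x_i)$.
- In variant II, add $\sigma_i\delta w$ to $O(x_i)$.

For small $\beta$ and $\kappa$, we have $O(x_+)\ge\frac12$. In the soft problem set $p_+=0$.

In the budgeted problem choose $p_+$ so that $Q(x_+)+Q\{x_i:\sigma_i=1\}=b$. The second summand is $kw$ or $kw(1+\varepsilon\delta)$, so $p_+$ does not depend on $\sigma$. Since $\varepsilon\le b/2$, we have $b/4\le p_+\le b+C(\beta+\kappa)$. Also $g(x_+)\mu(x_+)\ge cO(x_+)-\lambda\ge c/4$.

**Verification of the conditions.** In both problems, $P(x_-)$ is bounded below. This gives (C3).

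The function $g$ is positive at $x_+$, negative at $x_-$ and at each $x_i'$, and bounded away from zero on these atoms. At $x_i$ it has sign $\sigma_i$ and magnitude $\asymp\delta$, and $\mu(x_i)\asymp w$. Hence $Q(g>0)=b$ in the budgeted problem. The atoms $x_i$ have total mass $O(\kappa t^\alpha)$, so (C1) holds for a constant $M_0$.

For discrete scores, the ratio of a joint mass to the product of its marginal masses is at most the reciprocal of either marginal mass. Each $x_i$ shares one score with $x_i'$. Under either $P$ or $O$, each $x_i'$ has mass $\gtrsim1/k$, and each of $x_\pm$ has mass zero or $\gtrsim1$. So (C2) holds with $C_1k$ in place of $D$, where $C_1\ge1$ does not depend on $\kappa$. Put $D_0=2C_1$.

**Testing.** We use Assouad's method [17]. Flipping one pair of signs changes only the law of $S_1$ in variant I, with Kullback–Leibler divergence at most $Cnw\delta^2$. In variant II it changes only the laws of $S_3$ and $S_4$. There $Q(x_i)=w(1+\varepsilon\sigma_i\delta)$, so the divergence is at most $Cm\varepsilon^2w\delta^2$. Both bounds follow from the $\chi^2$ bound on the divergence.

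If the divergence is at most $\frac12$, Pinsker's inequality gives, for two such neighbouring instances,

$$\mathbb E_{\sigma_i=1}[1-\hat r(x_i)]+\mathbb E_{\sigma_i=-1}[\hat r(x_i)]\ge\tfrac12.$$

Averaging over $\sigma$ and summing over $i$, the regret is then $\gtrsim kw\delta=\kappa^2t^{1+\alpha}$.

**The sampling term.** Use variant I if $N=n$, and variant II otherwise. Take

$$t=t_N,\qquad D'=Nt_N^{2+\alpha}=\min\{D,N^{1/(3+\alpha)}\},\qquad k=\lceil D'/D_0\rceil.$$

Then $C_1k\le D$. The divergence is at most $C\kappa^3D_0$, which is at most $\frac12$ for small $\kappa$.

Since $D'\le1/t_N$, we have $k\delta\le2\kappa$. Consecutive values of $e_i$, and of $o_i$, differ by $\asymp1/k$. The other values of the perturbed quantity are a constant distance away; in the budgeted problem this uses $O(x_+)/P(x_+)\ge\frac12>\frac27\ge2o_0$. For small $\kappa$ the perturbation therefore preserves both orderings, and $A_p=0$. This gives the lower bound $t_N^{1+\alpha}$.

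**The ordering term.** Let $a>0$ and $t=a^{p/(p+\alpha)}$. Use variant I, but set every $e_i$ equal to $2e_0$ and define $o_i$ accordingly. All $x_i$ and $x_i'$ now share one value of $v$, so (C2) holds with $C_1$ for every $k$. Take $k$ large enough that the divergence is at most $\frac12$. The identity maps give

$$A_p\le\delta(Ckw)^{1/p}\le t^{1+\alpha/p}=a.$$

This gives the lower bound $a^{p(1+\alpha)/(p+\alpha)}$.

**The budget term.** Take three atoms $x_-,x_0,x_+$ with $e=0,\ c/8,\ 1/2$ respectively. Let $O$ be the point mass at $x_+$, and let $P(x_0)=w=\kappa(n+m)^{-1/2}$. Put $u=e$ and $v=\mathbf 1\{x=x_+\}$. Distribute the remaining $P$-mass so that $Q(x_+)=b$ in one instance and $Q\{x_0,x_+\}=b$ in the other. In both,

$$G(x_-)=0,\qquad c(1-c)/8\le G(x_0)\le c/4,\qquad G(x_+)\ge c.$$

Take $\lambda=c/2$ in the first instance and $\lambda=G(x_0)/2$ in the second. Then $|Z|$ and $P(x_\pm)$ are bounded below, and $x_0$ shares its value of $v$ with $x_-$. So (C1)–(C3) hold, after adjusting $M_0,D_0,\rho_0$ if needed, and $A_p=0$.

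The divergence between the two laws of the data is at most $C(n+m)w^2\le\frac12$. The optimal decisions at $x_0$ differ. By (9) and Pinsker's inequality, one of the instances has expected regret $\gtrsim w$. ∎

## B Technical details: Localised error of isotonic calibration

Throughout, $(\nu,s,f,\hat f)$ denotes either $(P,u,e,\hat e)$ or $(\mu,v,\gamma,\tilde\gamma)$. Call a function *isotonic* if it is a bounded nondecreasing function of $s$. Let $\bar f$ be the $L^2(\nu)$ projection of $f$ onto the closed convex set of $[0,1]$-valued isotonic functions. By clipping, $\bar f$ is also nearest to $f$ among all isotonic functions.

The first lemma is classical [2]. We include a short proof.

**Lemma B.1.** *For $\theta\in[0,1]$, both $\{\bar f>\theta\}$ and $\{\bar f\ge\theta\}$ maximise $\int_T(f-\theta)\,d\nu$ over upper sets $T$. Moreover, $\|f-\bar f\|_p\le2\|f-\varphi\|_p$ for every $[0,1]$-valued isotonic $\varphi$.*

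*Proof.* Since $\bar f+\mathbf 1_T$ is isotonic, the projection inequality gives $\int_T(f-\bar f)\,d\nu\le0$. If $\omega$ is nondecreasing and Lipschitz, then $\bar f-\tau\,\omega(\bar f-\varphi)$ is isotonic for small $\tau>0$. Hence

$$\int(f-\bar f)\,\omega(\bar f-\varphi)\,d\nu\ge0.$$

This extends to bounded pointwise limits of such $\omega$ on $[-1,1]$.

Taking $\varphi=\theta$ and a step function $\omega$ gives $\int_S(f-\bar f)\,d\nu\ge0$ for either level set $S$. Therefore

$$\int_T(f-\theta)\le\int_T(\bar f-\theta)\le\int_S(\bar f-\theta)\le\int_S(f-\theta).$$

Taking $\omega(z)=\operatorname{sign}(z)|z|^{p-1}$ and applying Hölder's inequality gives $\|\bar f-\varphi\|_p\le\|f-\varphi\|_p$. The triangle inequality finishes the proof. ∎

The next lemma uses the offset symmetrisation of Liang et al. [13].

**Lemma B.2.** *Let $R_k$ be the empirical measure of $k$ independent draws from a probability measure $R$. Let $|w|\le1$ and $0<\zeta\le1$, and let $\mathcal I$ be a fixed nested family of score intervals containing $\emptyset$. Then*

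$$\mathbb E\sup_{I\in\mathcal I}\big[(R_k-R)(w\mathbf 1_I)-\zeta R(I)\big]\le\frac8{k\zeta}.$$

*Proof.* With $w'=w+\zeta/2$, the bracket equals $(R_k-R)(w'\mathbf 1_I)-\frac\zeta2(R_k+R)(I)$. Introducing an independent copy of the sample and random signs $\sigma_i$ bounds the expectation by

$$\frac2k\,\mathbb E\sup_I\sum_{i:X_i\in I}\big(\sigma_iw'(X_i)-\zeta/2\big).$$

Given the sample, these sums are partial sums $U_j$ along one ordering. As $|w'|\le2$, the process $\exp(\zeta U_j/4)$ is a supermartingale. Thus $\Pr(\max_jU_j\ge z)\le e^{-\zeta z/4}$, and $\mathbb E\max_jU_j\le4/\zeta$. ∎

We now study $\hat f$ through its level sets, a device that goes back to Groeneboom [10].

**Lemma B.3.** *For all $\theta\in\mathbb R$ and $\delta>0$,*

$$\mathbb E\,\nu(\bar f\le\theta,\ \hat f>\theta+\delta)+\mathbb E\,\nu(\bar f\ge\theta,\ \hat f<\theta-\delta)\le\frac{256}{N\delta^2}.$$

*Consequently, with an absolute constant $C$,*

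$$\mathbb E\,\nu(|\hat f-\bar f|>\delta)\le\frac C{N\delta^3}. \tag{10}$$

*Proof.* The sets $T_z$ of §4.1 decrease in $z$. Indeed, suppose $z<z'$ and $T_z\subsetneq T_{z'}$. Since $T_{z'}$ is the smallest maximiser, $V-z'W$ is positive on their difference. Then so is $V-zW$, contradicting the optimality of $T_z$.

For $\theta\in(0,1)$, define the signed measure $d\nu_\theta=(f-\theta)\,d\nu$. In the two cases it has the unbiased estimates

$$\hat\nu_\theta=\hat E-\theta\hat P_1,\qquad\hat\nu_\theta=\frac{1-\theta}\varepsilon\big(\hat Q-z_\theta\hat P_2\big),\quad z_\theta=1-\varepsilon+\frac{\varepsilon\theta}{1-\theta}.$$

In the second formula, both coefficients have absolute value at most $1/\varepsilon$. Let $\hat T_\theta$ be $T_\theta$ in the first case and $T_{z_\theta}$ in the second. It maximises $\hat\nu_\theta$ over all upper sets, and

$$\{\hat f>\theta\}\subseteq\hat T_\theta\subseteq\{\hat f\ge\theta\}.$$

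The first set in the lemma is empty unless $0\le\theta<\theta':=\theta+\delta<1$. In that case it is contained in $I=\hat T_{\theta'}\setminus S$, where $S=\{\bar f>\theta\}$. Upper sets are nested, so either $I$ is empty or $S\subset\hat T_{\theta'}$. Empirical optimality gives $\hat\nu_{\theta'}(I)\ge0$. Lemma B.1 gives $\nu_{\theta'}(I)\le-\delta\nu(I)$. Therefore

$$\frac\delta2\nu(I)\le\sup_{I'}\Big[(\hat\nu_{\theta'}-\nu_{\theta'})(I')-\frac\delta2\nu(I')\Big],$$

where $I'$ ranges over the deterministic nested family $\{T\setminus S:T\text{ an upper set}\}$.

In the first case, Lemma B.2 with $\zeta=\delta/2$ bounds the expected supremum by $16/(n\delta)$. In the second, use $\mu\ge(P+Q)/2$ and apply Lemma B.2 to each sample with $\zeta=\varepsilon\delta/4$. This gives $64/(\varepsilon^2m\delta)$. In both cases, $\mathbb E\,\nu(I)\le128/(N\delta^2)$.

For the second set, take $\theta'=\theta-\delta$ and $I=\{\bar f\ge\theta\}\setminus\hat T_{\theta'}$. Then $\hat\nu_{\theta'}(I)\le0$ and $\nu_{\theta'}(I)\ge\delta\nu(I)$, so the same argument applies with signs reversed.

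For (10), we may assume $\delta<1$. Apply the first bound with $\delta/2$ at each of the $O(1/\delta)$ multiples of $\delta/2$ in $[0,\frac32]$, and sum. ∎

Fix $t>0$. For a monotone $K$-Lipschitz function $\omega:[0,1]\to\mathbb R$, define

$$d_\omega=|\omega(\hat f)-\omega(\bar f)|,\qquad W_\omega=d_\omega\,\mathbf 1\{d_\omega>t,\ |\omega(\bar f)|\le18d_\omega\}.$$

**Lemma B.4.** *With $C$ depending only on $K$,*

$$\mathbb E\int\sup_\omega W_\omega\,d\nu\le\frac C{Nt^2},\qquad\sup_\omega\,\mathbb E\int W_\omega\,d\nu\le\frac C{Nt}.$$

*Proof.* Every $W_\omega$ is at most $K|\hat f-\bar f|\,\mathbf 1\{K|\hat f-\bar f|>t\}$. Summing (10) over dyadic scales gives the first bound.

For the second, fix $\omega$ and consider points with $W_\omega>0$ and $\delta<d_\omega\le2\delta$. Both $\omega(\bar f)$ and $\omega(\hat f)$ lie in $[-38\delta,38\delta]$, and two consecutive multiples of $\delta/3$ lie strictly between them. There are at most 228 such pairs of multiples.

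For each pair in the range of $\omega$, fix preimages $\theta<\theta'$. Then $\theta'-\theta\ge\delta/(3K)$. By monotonicity, the preimages of the relevant pair lie strictly between $\bar f$ and $\hat f$. Lemma B.3 therefore bounds the expected mass of these points by $C/(N\delta^2)$. Multiply by $2\delta$ and sum over $\delta=2^jt$, $j\ge0$. ∎

### Proof of Lemma 4.4

Define

$$
\begin{aligned}
\Delta_0&=K(1-\gamma)|e-\bar e|+2K|\gamma-\bar\gamma|,&\Delta_1&=|F(\hat e,\bar\gamma)-F(\bar e,\bar\gamma)|,\\
\Delta_2&=|F(\hat e,\tilde\gamma)-F(\hat e,\bar\gamma)|,&\Delta_3&=K\xi.
\end{aligned}
$$

By (6), $|Y-F(\bar e,\bar\gamma)|\le\Delta_0$, and so $\Delta\le\sum_j\Delta_j$. Let $E_j$ be the set on which $\Delta_j$ is a largest of the four and $|Y|\le16\Delta_j$. Then

$$J\le4\sum_{j=0}^3\int_{E_j}\Delta_j\,d\mu.$$

For every $t>0$, the margin condition gives

$$\int_{E_j\cap\{\Delta_j\le t\}}\Delta_j\,d\mu\le Mt(16t)^\alpha. \tag{11}$$

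**Term 3.** Take $t=K\xi$ in (11). This term is at most $C\xi^{1+\alpha}$.

**Term 0.** Lemma B.1 and $(1-\gamma)^p\,d\mu\le dP$ give $\|\Delta_0\|_{L^p(\mu)}\le4KA_p$. By (11), this term is at most $C(t^{1+\alpha}+t^{1-p}A_p^p)$. Take $t=A_p^{p/(p+\alpha)}$; if $A_p=0$, the term vanishes.

For terms 1 and 2 we take $t=t_N$. By (11), only the part with $\Delta_j>t$ remains to be bounded.

**Term 1.** On $E_1\cap\{\Delta_1>t\}$,

$$2K|\gamma-\bar\gamma|\le\Delta_0\le\Delta_1\le K(1-\bar\gamma).$$

Hence $0<1-\bar\gamma\le2(1-\gamma)$ there. Put $\omega=F(\cdot,\bar\gamma)/(1-\bar\gamma)$, with $\omega=0$ where $\bar\gamma=1$. This function is monotone and $K$-Lipschitz, and it is determined by $v(x)$.

On the set in question, $d_\omega=\Delta_1/(1-\bar\gamma)>t$ and $|F(\bar e,\bar\gamma)|\le17\Delta_1$. Therefore

$$\int_{E_1\cap\{\Delta_1>t\}}\Delta_1\,d\mu\le2\int W_\omega\,dP.$$

The first bound of Lemma B.4 shows that the expectation is at most $C/(Nt^2)$.

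If $D<\infty$, we may instead replace the law of $(u,v)$ under $P$ by $D$ times the product of its marginals. For fixed $v$, the function $\omega$ is deterministic, while $\hat e$ and $\bar e$ depend on $x$ only through $u$. Fubini's theorem and the second bound of Lemma B.4 give $CD/(Nt)$.

**Term 2.** Put $\omega=F(\hat e,\cdot)$. It is monotone and $K$-Lipschitz, and it is determined by $u(x)$ and $S_1$. On $E_2$,

$$|\omega(\bar\gamma)|\le|Y|+\Delta_0+\Delta_1\le18\Delta_2.$$

The remaining integral is thus at most $\int W_\omega\,d\mu$, whose expectation is at most $C/(Nt^2)$.

If $D<\infty$, split $\mu=P+O$ and apply (C2) to each part. Both marginals of $v$ are dominated by its marginal under $\mu$. Fix $u$ and condition on $S_1$, which is independent of $\tilde\gamma$. The second bound of Lemma B.4 again gives $CD/(Nt)$.

**Conclusion.** Terms 1 and 2 have expectation at most

$$C\Big(t_N^{1+\alpha}+\min\Big\{\frac D{Nt_N},\frac1{Nt_N^2}\Big\}\Big).$$

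By the definition of $t_N$, one of the two entries in the minimum equals $t_N^{1+\alpha}$. Adding the four terms proves the lemma. ∎
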